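# The Query Complexity of Exact Community Recovery with a Noisy Neighborhood Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy neighborhood queries are needed for exact recovery in the balanced two-community stochastic block model with edge probabilities $\alpha\log n/n$ and $\beta\log n/n$. The learner may also see a copy of the graph subsampled at rate $s\ge0$. Basu, Mukherjee, Oettershagen and Thejaswi introduced this problem, proved adaptivity gaps for particular parameters, and left the optimal constants and the phase diagram open. We give the phase diagram for all $\alpha,\beta>0$ with $(\sqrt\alpha-\sqrt\beta)^2>2$. It is governed by $K=\frac12(\alpha-\beta)\log(\alpha/\beta)$. If $sK<1$, which includes oracle-only access, there is a sharp threshold at $\kappa n$ queries with an explicit $\kappa$. If $sK=1$, there is a sharp threshold at $c_\star n\sqrt{\log\log n/\log n}$ with an explicit $c_\star$. If $sK>1$, we find the order of the required budget, including its logarithmic factor. We also find the sharp non-adaptive threshold and show that adaptivity strictly helps whenever queries are needed at all.

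**Keywords.** Stochastic block model, Exact recovery, Adaptive querying, Sharp thresholds

## 1 Introduction

The stochastic block model (SBM) [9] is the standard test case for the limits of community detection. In its two-community form, a pair of vertices is joined with probability $\alpha\log n/n$ inside a community and $\beta\log n/n$ across communities. If the whole graph is visible, all labels can be recovered when $\Delta^2:=(\sqrt\alpha-\sqrt\beta)^2>2$, and they cannot when $\Delta^2<2$ [1, 12].

Basu, Mukherjee, Oettershagen and Thejaswi [4] asked what happens when the graph must be paid for. In their model, a query at a vertex returns each of its neighbors independently with probability $w$. The learner may also start with a copy of the graph in which each edge survives with probability $s$. For $(\alpha,\beta)=(16,1)$ and particular values of $w$ and $s$, they proved two separations. With the oracle alone, $n+o(n)$ adaptive queries succeed where uniform querying needs a larger multiple of $n$. With a subsampled graph just below the recovery threshold, $n^{0.78}$ adaptive queries succeed where $o(n)$ uniform queries fail. Their only lower bound for adaptive strategies is $\Omega(n)$ in the oracle-only model.

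This raises the question that [4] leaves open: for given $\alpha,\beta,s,w$, what is the smallest budget that permits exact recovery? We answer it in terms of the symmetrized Kullback–Leibler divergence
$$K:=\tfrac12(\alpha-\beta)\log(\alpha/\beta)>\Delta^2 .$$

**Our contributions are as follows:**

**(i) Oracle-only access: the optimal constants.** We find the sharp threshold $\kappa_0n$ for non-adaptive strategies and the sharp threshold $\kappa n$ for adaptive ones, and we prove that $\kappa<\kappa_0$ always. For the parameters of the example in [4], $\kappa\approx0.441$ and $\kappa_0\approx1.184$. When $\alpha<\beta$, it can be strictly better to query the two communities at different rates.

**(ii) Subsampled graph plus oracle access: the phase diagram.** A sublinear budget suffices exactly when $sK\ge1$. For $sK>1$ we determine the budget up to constant factors.

**(iii) A sharp threshold at the critical point.** At $sK=1$ the threshold is $c_\star n\sqrt{\log\log n/\log n}$. This scale arises because a query at one vertex carries a little information about every other vertex.

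In every regime, the success probability of every strategy tends to zero below the threshold. Above it, a polynomial-time algorithm succeeds with at most three rounds of queries. Table 1 compares the results.

| Setting | Acquisition | Known from [4] | This paper | Result |
|---|---|---|---|---|
| $s<2/\Delta^2$ | Non-adaptive | balanced allocations only | $\kappa_0n$, sharp | Prop. 1 |
| $0\le s<1/K$ | Adaptive | for $s=0$: $\Omega(n)$, and $n+o(n)$ in one example | $\kappa n$, sharp | Thm. 2 |
| $s=1/K$ | Adaptive | none | $c_\star n\sqrt{\log\log n/\log n}$, sharp | Thm. 6 |
| $1/K<s<2/\Delta^2$ | Adaptive | at most $n^{0.78}$ in one example | order $n^\gamma(\log n)^{-1/(2-2t_\star)}$ | Thm. 6 |

*Table 1: Queries needed for exact recovery when $\Delta^2>2$. The constants are defined in Sections 3 and 4.*

**Technical challenges.** A lower bound must handle query counts that depend on the observed edges. We attach a martingale to each pair of vertices. These martingales are orthogonal under every strategy, so the evidence at most vertices is essentially determined by the final query counts.

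*Exact balance.* The usual converse swaps two vertices from opposite communities. It sees only the sum of their evidence, which is too weak when the learner can favor one community. We also compare the truth with unbalanced labelings. This costs a factor of order $\sqrt n$, which we regain by flipping a bounded number of vertices at once.

*Screening without reserved edges.* The algorithm of [4] uses disjoint vertex sets for screening and for repair, so each step loses a constant fraction of the evidence. We make the repair test accurate enough for a union bound over all $n$ vertices. We then never condition on being screened, and no such split is needed.

**Related Work.** The models, the two-stage template and leave-one-out screening come from [4]. Gadde et al. [7] studied an oracle that returns labels. They query the vertices of small margin, with a cutoff beyond which no vertex is wrongly confident, and they obtain upper and lower bounds that do not match. We use the same principle for the cutoff. Yun and Proutiere [13] studied adaptive sampling of pairs, using a pilot set and change-of-measure lower bounds in terms of Kullback–Leibler divergences. The improvement from Chernoff to Kullback–Leibler exponents under feedback is classical [5, 6] and is also known in sparse support recovery [11]. Our leave-one-out spectral initialization follows Gao et al. [8], and our tail estimate uses the tilting method of Bahadur and Rao [3]. To our knowledge, [4] contains the best previous bounds for the neighborhood oracle.

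## 2 Preliminaries

Let $n$ be even, and put $\nu=\log n/n$, $p=\alpha\nu$, $q=\beta\nu$ and $b=\log(\alpha/\beta)$. The labeling $\sigma\in\{\pm1\}^n$ is uniform among the vectors with sum zero, and $V^\pm=\{v:\sigma_v=\pm1\}$. Given $\sigma$, each pair $e=\{u,v\}$ is independently an edge of $G$ with probability $p_e$, where $p_e=p$ if $\sigma_u=\sigma_v$ and $p_e=q$ otherwise. Exact recovery means outputting $\sigma$ or $-\sigma$.

Throughout, $\alpha,\beta>0$, $w\in(0,1]$ and $s\in[0,1)$ are fixed and known, and $\Delta^2>2$. Both $\alpha>\beta$ and $\alpha<\beta$ are allowed. We write $z=1-w$, with the convention $0^0=1$.

**Model 1 (Oracle-only access [4]).** The learner makes at most $k$ queries. A query at $v$ returns each neighbor of $v$ with probability $w$, independently across neighbors and across queries, and returns nothing else.

**Model 2 (Subsampled graph plus oracle access [4]).** Before querying, the learner also receives $G_{\rm sub}$, which keeps each edge of $G$ independently with probability $s$.

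Model 1 is the case $s=0$ of Model 2. A strategy is *non-adaptive* if its queries do not depend on $G_{\rm sub}$ or on the responses.

A budget $k=k_n$ is *sufficient* if some strategy succeeds with probability tending to one (w.h.p.). It is *insufficient* if every strategy succeeds with probability tending to zero. We call $k^\star$ a *sharp threshold* if, for every fixed $\epsilon>0$, the budget $(1+\epsilon)k^\star$ is sufficient and $(1-\epsilon)k^\star$ is insufficient.

**Exposure and evidence.** Let $R_v$ be the number of queries made at $v$, and let $Y_e$ indicate that $e$ has been seen as an edge. Define the *exposure* of a pair and the *evidence* at a vertex by
$$\rho_{uv}=1-(1-s)z^{R_u+R_v},\qquad \Lambda_v=\sigma_v\sum_{u\ne v}\sigma_u\bigl(bY_{uv}-(p-q)\rho_{uv}\bigr).$$
Up to $o(1)$, the evidence is the log-likelihood ratio in favor of the true label of $v$ when all other labels are known. We write $\Lambda_v^0$ for its value before any query.

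**Divergences.** For $t\in[0,1]$, define the Chernoff–Hellinger functions (compare [2])
$$f_{\rm in}(t)=(1-t)\alpha+t\beta-\alpha^{1-t}\beta^t,\qquad f_{\rm out}(t)=f_{\rm in}(1-t),\qquad f=\tfrac12(f_{\rm in}+f_{\rm out}).$$
All three are strictly concave, vanish at $0$ and $1$, and equal $\Delta^2/2$ at $1/2$. Their slopes at zero are
$$D_{\rm in}=\alpha b-\alpha+\beta,\qquad D_{\rm out}=\alpha-\beta-\beta b,\qquad K=\tfrac12(D_{\rm in}+D_{\rm out}).$$
Strict concavity gives $K>\Delta^2$.

**Allocations.** To *spread* $x$ queries per vertex over a set is to query each of its vertices $\lfloor x\rfloor$ times, and a fraction $x-\lfloor x\rfloor$ of them (rounded down) once more. For $x,y\ge0$, put
$$g(y)=z^{\lfloor y\rfloor}\bigl(1-w(y-\lfloor y\rfloor)\bigr),\qquad \theta(x,y)=1-(1-s)z^{\lfloor x\rfloor}g(y).$$
The function $g$ interpolates $j\mapsto z^j$ linearly, so it is convex and nonincreasing. The value $\theta(x,y)$ is the average exposure between a vertex queried $\lfloor x\rfloor$ times and a set over which $y$ queries per vertex are spread. The function $\theta$ is nondecreasing and upper semicontinuous. Wherever $\theta<1$, increasing both arguments increases it strictly.

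For $r\in(s,1)$, let $\Phi(r)=\min\{x\ge0:\theta(x,x)\ge r\}$. If $\eta=(1-r)/(1-s)$ and $j\ge0$ is the integer with $z^{2j+2}\le\eta<z^{2j}$, then
$$\Phi(r)=j+\min\Bigl\{1,\frac{1-\eta z^{-2j}}{w}\Bigr\}.$$

## 3 Community Recovery from the Oracle Alone

This section solves Model 1. The same proofs apply when a weak subsampled graph is present, so we keep $s$ in the statements. Complete proofs are in Appendices A and B.

### 3.1 Non-Adaptive Oracle Access

The benchmark in [4] covers balanced allocations and is exact when $n$ divides $k$. The following result covers all allocations and all budgets.

**Proposition 1 (Non-adaptive threshold).** *Let $s\Delta^2<2$ and $\kappa_0=\Phi(2/\Delta^2)$. Then $\kappa_0n$ is a sharp threshold for non-adaptive strategies.*

*Proof sketch.* A vertex of average exposure $\theta$ has misleading evidence with probability about $n^{-\theta\Delta^2/2}$. With fewer than $xn$ queries, linearly many vertices have average exposure at most $\theta(x,x)$. Spreading the queries attains this value. ∎

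### 3.2 Adaptive Oracle Access

An adaptive learner can trust any vertex whose evidence slightly exceeds $\log n$ in absolute value, and it can afford to repair $o(n)$ others. It therefore needs only the *typical* evidence to exceed $\log n$. Algorithm 1 implements this rule. Its reference labelings come from a spectral method (Lemma 9).

> **Algorithm 1: Screening and repair**
>
> **Input:** pilot fraction $\delta\ge0$, a rule for the bulk queries, cutoff $\ell\ge0$, and an integer $L$ with $(1-\delta)(1-z^L)\Delta^2>2$.
>
> *Stage 1*
>
> 1. Let $S=\{1,\dots,\lceil\delta n\rceil\}$ and $U=[n]\setminus S$. If $\delta>0$, query each vertex of $S$ once, compute a labeling $\tau$ of $U$ from the responses, and set $\tau^{(v)}=\tau$ for all $v\in U$. If $\delta=0$, which requires $s>0$, compute $\tau^{(v)}$ from $G_{\rm sub}-v$ for each $v$.
> 2. Make the bulk queries in $U$. They may depend on $\tau$ if $\delta>0$, and they are fixed in advance if $\delta=0$.
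>
> *Screening*
>
> 3. For $v\in U$, compute $X_v=\sum_{u\in U\setminus\{v\}}\tau^{(v)}_u(bY_{uv}-(p-q)\rho_{uv})$. Let $\mathcal A=\{v:|X_v|\le\ell\}$. Label each $v\in U\setminus\mathcal A$ by the sign of $X_v$.
>
> *Stage 2*
>
> 4. Query each $v\in\mathcal A$ another $L$ times, and let $Y'_{uv}$ indicate that these queries return $u$. Label $v$ by the sign of $X'_v=\sum_{u\in U\setminus\{v\}}\tau^{(v)}_u(bY'_{uv}-(p-q)(1-z^L))$.
> 5. Treat each $v\in S$ as in Step 4, using the final labels of $U$ as the reference.

The queries of Step 5 can be made together with those of Step 1, so three rounds suffice. The algorithm gives up if it would exceed its budget.

Suppose that $x$ queries per vertex are spread over one community and $y$ over the other. A least-queried vertex of the first community then has typical evidence $J(x,y)\log n$, where
$$J(x,y)=\tfrac12\bigl(D_{\rm in}\,\theta(x,x)+D_{\rm out}\,\theta(x,y)\bigr).$$
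Define
$$\kappa=\min\Bigl\{\frac{x+y}2:\ x,y\ge0,\ J(x,y)\ge1,\ J(y,x)\ge1\Bigr\}.\tag{1}$$
The feasible set is closed, and it is nonempty because $K>1$. Since $J(0,0)=sK$, we have $\kappa>0$ when $sK<1$.

**Theorem 2 (Adaptive threshold in the linear regime).** *If $sK<1$, and in particular in Model 1, then $\kappa n$ is a sharp threshold.*

*Proof sketch.* For the upper bound, spread the bulk queries over the two estimated communities according to a strictly feasible point of (1). Only $o(n)$ vertices are then screened. For the lower bound, the realized query counts violate one constraint of (1). Linearly many vertices then have evidence at most $(1-c)\log n$, and flipping a few of them produces too many plausible labelings. ∎

**Corollary 3.** *Let $sK<1$.*

*(a) If $\alpha>\beta$, then $\kappa=\Phi(1/K)$. If moreover $s=0$ and $wK\ge1$, then $\kappa=1/(wK)$.*

*(b) In all cases, $\kappa\le\Phi(1/K)<\kappa_0$.*

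**Example 1.** Take $\alpha=16$, $\beta=1$, $s=0$ and $w=1-2^{-1/6}$, as in [4, Example 1], where $n+o(n)$ queries are used. Here $K\approx20.794$, so the adaptive threshold is $\kappa n\approx0.441n$. The non-adaptive threshold is $\kappa_0n\approx1.184n$. The benchmark of about $1.087n$ in [4] treats the number of queries at a vertex as a real number. ◊

**Example 2.** Take $s=0$ and $w=1/20$. For $(\alpha,\beta)=(16,1)$ we get $\kappa\approx0.962$. Now exchange $\alpha$ and $\beta$. This preserves $K$, $\Delta^2$ and $\kappa_0$, and it gives $D_{\rm out}\approx29.361$. Let $x\approx1.3814$ solve $1-g(x)=2/D_{\rm out}$. Then $J(0,x)=1$ and $J(x,0)\ge wK>1$, so $\kappa\le x/2<0.691$. Spending the bulk budget on a single community thus beats every symmetric allocation. ◊

## 4 Community Recovery with a Subsampled Graph

We now consider $sK\ge1$, where $G_{\rm sub}$ alone gives a typical vertex evidence of about $\log n$ or more. Complete proofs are in Appendices A and C.

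For $sK=1$, define
$$\varsigma^2=\frac{\alpha+\beta}{\alpha-\beta}\log\frac\alpha\beta,\qquad c_\star=\frac{\varsigma}{w(K-1)} .$$

For $1/K<s<2/\Delta^2$, the function $s(f(t)+(1-t)f'(t))$ decreases strictly on $[0,1/2]$ from $sK$ to $s\Delta^2/2$. Let $t_\star\in(0,1/2)$ be the point where it equals $1$, and define
$$\gamma=sf'(t_\star)=\frac{1-sf(t_\star)}{1-t_\star}=\min_{0\le t\le1/2}\frac{1-sf(t)}{1-t},\qquad \psi_n=n^\gamma(\log n)^{-1/(2-2t_\star)}.$$
Note that $0<\gamma<\min\{1,\,2-s\Delta^2\}$.

### 4.1 When Does Every Strategy Fail?

A query helps the queried vertex a great deal and every other vertex slightly. A strategy fails if the uncertain vertices are too numerous to query and too uncertain to be rescued indirectly.

**Lemma 4.** *Let $s>0$, let $k$ and $\ell$ depend on $n$, and put*
$$m=n\Pr(\Lambda_v^0\le\ell),\qquad h=\tfrac12\bigl(\log m-\ell-(1-s)wK\,k\nu\bigr).$$
*Suppose that $m\ge n^c$ for a constant $c>0$, that $k=o(m)$, and that $h/(1+\sqrt{k\nu})\to\infty$. Then $k$ is insufficient.*

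*Proof sketch.* Most of the roughly $m$ vertices with $\Lambda_v^0\le\ell$ are never queried. Averaged over the two communities, their evidence grows by at most $(1-s)wK\,k\nu$, plus fluctuations of order $\sqrt{k\nu}$. Swaps among them together outweigh the true labeling. ∎

### 4.2 Screening Meets the Lower Bound

**Lemma 5.** *Algorithm 1 with $\delta=0$ succeeds w.h.p. within the following budgets.*

*(a) If $sK=1$, the budget $cn\sqrt{\log\log n/\log n}$ for any constant $c>c_\star$.*

*(b) If $1/K<s<2/\Delta^2$, any budget $k$ with $k/\psi_n\to\infty$.*

*Proof sketch.* In (a), the evidence is centered at $\log n$ with standard deviation $\varsigma\sqrt{\log n}$, so about half of the vertices start below the cutoff. Bulk queries at an arbitrary set of vertices raise all the evidence by slightly more than $\sqrt{\log\log n}$ standard deviations. The vertices still below the cutoff are then cheap to repair. In (b), make no bulk queries and take $\ell=\log k$. ∎

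Together with Section 3, these lemmas give the main theorem.

**Theorem 6 (Phase diagram).** *Let $\alpha,\beta>0$ with $\Delta^2>2$, let $w\in(0,1]$, and let $s\in[0,1)$. In Model 2 the following hold.*

1. *If $s<1/K$, then $\kappa n$ is a sharp threshold.*
2. *If $s=1/K$, then $c_\star n\sqrt{\log\log n/\log n}$ is a sharp threshold.*
3. *If $1/K<s<2/\Delta^2$, then $k$ is sufficient when $k/\psi_n\to\infty$ and insufficient when $k/\psi_n\to0$.*
4. *If $s\ge2/\Delta^2$, no queries are needed.*

*In cases 1–3, non-adaptive strategies have the sharp threshold $\kappa_0n$, and adaptive strategies need fewer queries by a margin linear in $n$.*

Case 4 is known [1, 12] and is included to complete the diagram.

**Example 3.** The adaptivity gap of [4, Theorem 8] is proved for $\alpha=16$, $\beta=1$, $w=1/2$ and $s=2(1-\epsilon)/9$ with $\epsilon$ small, using $n^{0.78}$ queries. At those parameters the optimal exponent satisfies $\gamma<2\epsilon$. For this $\alpha$ and $\beta$ and for every $w$, a sublinear budget suffices precisely when $s\ge1/K\approx0.0481$. ◊

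## 5 Conclusion

A non-adaptive learner must expose roughly a $2/\Delta^2$ fraction of the pairs at essentially every vertex. An adaptive learner needs only a $1/K$ fraction at a typical vertex, and when $\alpha<\beta$ it can sometimes do better by favoring one community. Once the subsampled graph supplies this exposure, the required budget becomes sublinear.

**Scope and Limitations.** The parameters are fixed and known. We do not treat the boundary cases $\Delta^2=2$ and $\alpha\beta=0$. In case 3 of Theorem 6 we determine the order of the budget, but not the success probability at $k=\Theta(\psi_n)$.

**Future Work.** Natural next steps are the analogue of (1) for several communities and the transition between cases 1 and 3 when $sK-1$ tends to zero with $n$.

## Appendix A: Tools common to Sections 3 and 4

Positive constants $c$ and $C$ do not depend on $n$ and may change between statements. We use two elementary facts.

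- For large enough $C$, a Chernoff bound gives $\Pr(\deg_Gv>C\log n)\le n^{-2}$. Hence the event $\mathcal D$ that all degrees are at most $C\log n$ holds w.h.p.
- *Balance estimate.* For fixed $y\in[0,1]^n$, the sum $\sum_uy_u\sigma_u$ has mean zero and variance at most $n$. Hence its absolute value is at most $n^{2/3}$ w.h.p.

### A.1 Tail estimates

**Lemma 7.** *Fix $\sigma$, a vertex $v$, a set $W\not\ni v$, and numbers $\rho_u\in[0,1]$ for $u\in W$. Let $\tau\in\{\pm1\}^W$ differ from $\sigma$ in at most $C_0n/\log n$ places. Let $Y_u\sim{\rm Bernoulli}(\rho_up_{uv})$ be independent, and put*
$$X=\sigma_v\sum_{u\in W}\tau_u\bigl(bY_u-(p-q)\rho_u\bigr),$$
$$a_{\rm in}=\frac1n\sum_{u\in W:\,\sigma_u=\sigma_v}\rho_u,\qquad a_{\rm out}=\frac1n\sum_{u\in W:\,\sigma_u\ne\sigma_v}\rho_u,\qquad \phi=a_{\rm in}f_{\rm in}+a_{\rm out}f_{\rm out}.$$
*For large $n$, the following hold uniformly in $t\in[0,1]$ and $\ell\in\mathbb R$.*

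*(a) $\Pr(X\le\ell)\le Cn^{-\phi(t)}e^{t\ell}$.*

*(b) If $a_{\rm in}+a_{\rm out}\ge c_0$ for a constant $c_0>0$, then $\Pr(X\le\ell)\le Cn^{-\phi(t)}e^{t\ell}/(1+t\sqrt{\log n})$.*

*(c) If in addition $|\ell-\phi'(t)\log n|\le\sqrt{\log n}$, then $\Pr(X\le\ell)\ge cn^{-\phi(t)}e^{t\ell}/(1+t\sqrt{\log n})$.*

*Proof.* Let $X_u$ be the summand of $X$ indexed by $u$. If $\tau_u=\sigma_u=\sigma_v$, then
$$\log\mathbb Ee^{-tX_u}=t(p-q)\rho_u+\log\bigl(1+\rho_up(e^{-tb}-1)\bigr)=-\rho_u\nu f_{\rm in}(t)+O(\nu^2).$$
If $\tau_u=\sigma_u\ne\sigma_v$, the same holds with $f_{\rm out}$. If $\tau_u\ne\sigma_u$, the logarithm is $O(\nu)$, so these terms contribute $O(1)$ in total. The estimates also hold after differentiating in $t$. Thus $\log\mathbb Ee^{-tX}=-\phi(t)\log n+O(1)$, and Markov's inequality gives (a).

Let $\widetilde\Pr$ be the measure with density proportional to $e^{-tX}$. Then
$$\Pr(X\le\ell)=\mathbb E[e^{-tX}]\,e^{t\ell}\,Q,\qquad Q:=\widetilde{\mathbb E}\bigl[e^{-t(\ell-X)}\mathbf 1\{X\le\ell\}\bigr].$$
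Under $\widetilde\Pr$, the $Y_u$ are independent Bernoulli variables with means $\Theta(\rho_u\nu)$. So $X$ has mean $\phi'(t)\log n+O(1)$ and variance $\Theta(\log n)$. The summands are bounded, so by the Berry–Esseen theorem the distribution function of $X$ is within $C/\sqrt{\log n}$ of the corresponding Gaussian one.

Every unit interval therefore has $\widetilde\Pr$-probability $O(1/\sqrt{\log n})$. Summing a geometric series gives $Q\le\min\{1,C/(t\sqrt{\log n})\}$, which proves (b).

For (c), let $d=\max\{C_1,\min\{1/t,\sqrt{\log n}\}\}$. The interval $(\ell-d,\ell]$ lies within $O(\sqrt{\log n})$ of the mean. Its $\widetilde\Pr$-probability is thus at least $(cd-C)/\sqrt{\log n}$, which is at least $cd/(2\sqrt{\log n})$ if the constant $C_1$ is large. On this interval $e^{-t(\ell-X)}$ is bounded below by a positive constant. Finally, $d/\sqrt{\log n}\ge1/(1+t\sqrt{\log n})$. ∎

**Lemma 8.** *Fix $\sigma$, a deterministic non-adaptive strategy, a set $W$ and a number $\ell$. Let $N=|\{v\in W:\Lambda_v\le\ell\}|$. If $\mathbb EN\ge n^c$, then $N\ge\mathbb EN/2$ w.h.p.*

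*Proof.* Let $E_v=\{\Lambda_v\le\ell\}$. For $u\ne v$, the events $E_u$ and $E_v$ are independent given $Y_{uv}$. Put $\pi=\Pr(Y_{uv}=1)$ and $d_v=\Pr(E_v\mid Y_{uv}=1)-\Pr(E_v\mid Y_{uv}=0)$, and define $d_u$ likewise. Then
$${\rm Cov}(\mathbf 1_{E_u},\mathbf 1_{E_v})=\pi(1-\pi)d_ud_v\le\pi(1-\pi)|d_v|\le\mathbb E[\mathbf 1_{E_v}Y_{uv}]+\pi\Pr(E_v).$$
The sum over $u$ is at most $\mathbb E[\mathbf 1_{E_v}\deg_Gv]+C\log n\Pr(E_v)$. By the degree bound, this is at most $C\log n\Pr(E_v)+1/n$. Hence ${\rm Var}\,N\le C\log n\,\mathbb EN+1$, and Chebyshev's inequality applies. ∎

### A.2 Analysis of Algorithm 1

We use the following result of Lei and Rinaldo [10, Theorem 5.2]. Let $A$ be the adjacency matrix of a graph on $n$ vertices with independent edges, each of probability at most $d/n$, where $d\ge c_0\log n$. Then for every $r>0$ there is $C=C(r,c_0)$ such that $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-n^{-r}$.

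**Lemma 9.** *The labelings in Step 1 can be computed in polynomial time so that, w.h.p., after one common change of sign, each differs from $\sigma$ in at most $C_0n/\log n$ places.*

*Proof.* Consider a matrix $B$ with $\Theta(n)$ rows and columns such that $\|B-\mu\xi\zeta^\top\|=O(\sqrt{\log n})$, where $\xi,\zeta$ are sign vectors and $|\mu|=\Theta(\nu)$. Let $B_1$ be a best rank-one approximation of $B$. The matrix $B_1-\mu\xi\zeta^\top$ has rank at most two and norm $O(\sqrt{\log n})$. Its squared Frobenius norm is therefore $O(\log n)$, and some row has squared norm $O(\nu)$.

In that row, each entry of $B_1$ that is zero or has the wrong sign contributes at least $\mu^2$. There are thus $O(1/\nu)=O(n/\log n)$ such entries. Every row of $B_1$ is a multiple of a top right singular vector of $B$. The signs of this vector therefore agree with $\zeta$ or $-\zeta$ outside $O(n/\log n)$ places.

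For $\delta>0$, take the $S\times U$ matrix of responses and subtract $w(p+q)/2$ from each entry. Its mean is $\frac{w(p-q)}2\sigma_S\sigma_U^\top$, and [10] gives the required norm bound.

For $\delta=0$, subtract $s(p+q)/2$ from each entry of the adjacency matrix of $G_{\rm sub}$. By [10], the result is w.h.p. within $O(\sqrt{\log n})$ of $\frac{s(p-q)}2\sigma\sigma^\top$. The bound passes to all submatrices at once. Compute $\tau^{(v)}$ from the submatrix without row and column $v$, and choose its sign so that it correlates positively with $\tau^{(1)}$. ∎

For the analysis, toss all oracle coins in advance, with separate coins for Stage 2. Then $X_v'$ is defined whether or not $v\in\mathcal A$. We fix the signs and define σ-fields $\mathcal G_v$ as follows.

- If $\delta>0$, let $\mathcal G_v$ be generated by $\sigma$ and the responses in Step 1. Replace $\sigma$ by $-\sigma$ if the latter is closer to $\tau$. This changes no $p_e$.
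- If $\delta=0$, let $\mathcal G_v$ be generated by $\sigma$ and $G_{\rm sub}-v$. Replace each $\tau^{(v)}$ by whichever of $\pm\tau^{(v)}$ is closer to $\sigma$. On the event of Lemma 9, this changes the scores only by a common sign.

In both cases $\mathcal G_v$ determines $\tau^{(v)}$ and the bulk queries. Given $\sigma$, it is independent of the edges and coins of the pairs $\{u,v\}$ with $u\in U$. Let $\mathcal H_v\in\mathcal G_v$ be the event that $\tau^{(v)}$ has at most $C_0n/\log n$ errors. By Lemma 9, w.h.p. all the $\mathcal H_v$ hold. Given $\mathcal G_v$ and on $\mathcal H_v$, Lemma 7 applies to both $\sigma_vX_v$ and $\sigma_vX'_v$.

**Lemma 10.** *Without a budget limit, Algorithm 1 fails with probability at most*
$$o(1)+\sum_{v\in U}\Pr(\mathcal H_v,\ \sigma_vX_v<-\ell).$$
*For $\ell=\log n+\log\log n$, this is $o(1)$.*

*Proof.* The sum accounts for errors in Step 3. For Step 4, apply Lemma 7(a) at $t=1/2$:
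$$\Pr(\mathcal H_v,\ \sigma_vX'_v\le0)\le Cn^{-(1-\delta)(1-z^L)\Delta^2/2}=o(1/n).$$
A union bound over all $v\in U$ covers Step 4, whatever the set $\mathcal A$ is. If $U$ is labeled correctly, the scores in Step 5 equal those computed with the true labels, which satisfy the same bound. For the last claim, Lemma 7(a) at $t=1$ bounds each summand by $Ce^{-\ell}$, because $\phi(1)=0$. ∎

To bound the number of queries, we will use that $v\in\mathcal A$ implies $\sigma_vX_v\le\ell$.

### A.3 Tools for lower bounds

A randomized strategy is a mixture of deterministic ones, so it suffices to consider deterministic strategies. Let $T$ be the transcript, including $G_{\rm sub}$. Let $P_\tau(T)$ be its probability under a labeling $\tau\in\{\pm1\}^n$, balanced or not.

A fixed transcript determines the sequence of queries. Observing it is then an intersection of events, each involving the edge variable and coins of one pair. Hence
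$$P_\tau(T)=H(T)\prod_ep_e(\tau)^{Y_e}\bigl(1-\rho_ep_e(\tau)\bigr)^{1-Y_e},\tag{2}$$
where $H$ does not depend on $\tau$. For the same reason, different pairs remain independent given the labels and any initial part of the transcript.

Write $p'_e=p+q-p_e$ and $b_e=\log(p_e/p_e')$. Write $D_e=D_{\rm in}$ for pairs inside a community and $D_e=D_{\rm out}$ for the others. Then
$$\Lambda_v=\sum_{e\ni v}\bigl(b_eY_e-(p_e-p'_e)\rho_e\bigr),\qquad p_eb_e-p_e+p_e'=\nu D_e.$$

**Lemma 11.** *The success probability of a strategy tends to zero if either of the following holds.*

*(a) For a constant $c>0$, w.h.p. at least $cn$ vertices have $\Lambda_v\le(1-c)\log n$.*

*(b) $\Sigma_+\Sigma_-\to\infty$ in probability, where $\Sigma_\pm=\sum_{v\in V^\pm}e^{-\Lambda_v}$.*

*Proof.* Let $\sigma^F$ be $\sigma$ with the labels in $F$ flipped. By (2), $\log(P_\sigma(T)/P_{\sigma^F}(T))$ is the sum, over pairs with exactly one endpoint in $F$, of
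$$b_eY_e+(1-Y_e)\log\frac{1-\rho_ep_e}{1-\rho_ep'_e}=b_eY_e-(p_e-p'_e)\rho_e+O(\nu^2+\nu Y_e).$$
Each term is bounded. On $\mathcal D$, the error terms at any one vertex sum to $o(1)$. Therefore, on $\mathcal D$,
$$\frac{P_{\sigma^F}(T)}{P_\sigma(T)}\ge\exp\Bigl(-\sum_{v\in F}\Lambda_v-C|F|^2\Bigr).\tag{3}$$

Let $\mathcal B$ be the set of balanced labelings, let $\mathcal T$ be any set of labelings, and let $N>0$. Let $\mathcal E$ be the event $\sum_{\tau\in\mathcal T}P_\tau(T)\ge NP_\sigma(T)$. For each transcript, at most two values of $\sigma$ make the output correct. Hence
$$\Pr(\text{success and }\mathcal E)\le\frac1{|\mathcal B|}\sum_T\frac2N\sum_{\tau\in\mathcal T}P_\tau(T)=\frac{2|\mathcal T|}{N|\mathcal B|}.\tag{4}$$

For (a), take $\mathcal T=\{\pm1\}^n$ and $N=n$, so that the right side of (4) is $O(n^{-1/2})$. Fix an integer $j>2/c$. Summing (3) over the $j$-element sets of vertices with $\Lambda_v\le(1-c)\log n$ gives at least
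$$\binom{\lceil cn\rceil}{j}n^{-(1-c)j}e^{-Cj^2}\ge n$$
for large $n$. So $\mathcal E$ holds w.h.p.

For (b), take $\mathcal T=\mathcal B$. Summing (3) over the sets with one vertex from each community gives at least $e^{-4C}\Sigma_+\Sigma_-$. So $\mathcal E$ holds w.h.p. for every fixed $N$, and (4) bounds the success probability by $2/N+o(1)$. ∎

**Lemma 12.** *Fix $\sigma$ and an adaptive strategy with at most $k$ queries. There are random variables $Z_v$ such that, on $\mathcal D$ and uniformly in $v$,*
$$\Lambda_v=\Lambda_v^0+\nu\sum_{e\ni v}(\rho_e-s)D_e+Z_v+o(1),$$
*and*
$$\mathbb E[Z_v^2\mid G_{\rm sub}]\le C\log n,\qquad \mathbb E\bigl[Z_v^2\,\mathbf 1\{R_v=0\}\mid G_{\rm sub}\bigr]\le Ck\nu .$$

*Proof.* Let $Y_e(i)$ and $\rho_e(i)$ be the values after $i$ queries, kept constant once the strategy stops. Define
$$M_e(i)=\frac{Y_e(i)-p_e\rho_e(i)}{1-p_e\rho_e(i)}=1-\frac{1-Y_e(i)}{1-p_e\rho_e(i)}.$$
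Condition on the transcript after $i$ queries, which determines the next query and hence $\rho_e(i+1)$. If $Y_e(i)=1$, or if the queried vertex is not in $e$, then $M_e$ does not change.

Otherwise, $e$ is an edge with conditional probability $p_e(1-\rho_e(i))/(1-p_e\rho_e(i))$. Since $\rho_e(i+1)-\rho_e(i)=w(1-\rho_e(i))$, it is revealed with probability
$$\pi=\frac{p_e(\rho_e(i+1)-\rho_e(i))}{1-p_e\rho_e(i)},\qquad\text{so that}\qquad 1-\pi=\frac{1-p_e\rho_e(i+1)}{1-p_e\rho_e(i)}.$$
It follows that $M_e$ is a martingale. Its increment has conditional variance at most $C\nu(\rho_e(i+1)-\rho_e(i))$. The increments of different pairs are conditionally independent.

Put $Z_v=\sum_{e\ni v}b_e(M_e(k)-M_e(0))$. Each exposure increases by at most one in total, so $\mathbb E[Z_v^2\mid G_{\rm sub}]\le Cn\nu=C\log n$.

For the second bound, stop this martingale just before the first query at $v$. This is a stopping time, because the past determines the next query. Each earlier query affects only one pair containing $v$, so the stopped martingale has second moment at most $Ck\nu$. It equals $Z_v$ when $R_v=0$.

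Finally, $Y_e-p_e\rho_e=M_e-p_e\rho_eM_e$, and on $\mathcal D$ we have $\sum_{e\ni v}|p_e\rho_eM_e|=O(\nu\log n)=o(1)$. So at every time
$$\Lambda_v=\nu\sum_{e\ni v}\rho_eD_e+\sum_{e\ni v}b_eM_e+o(1).$$
Subtracting this identity at time $0$ from the one at time $k$ proves the claim. ∎

## Appendix B: Omitted proofs from Section 3

Both lower bounds use the following observation. Suppose that the average of $R_v$ over a set is at most $x-\epsilon$. Then:

- (A1) At least a fraction $\epsilon/x$ of the set has $R_v\le\lfloor x\rfloor$, by Markov's inequality.
- (A2) The average of $z^{R_v}=g(R_v)$ over the set is at least $g(x)$, by Jensen's inequality and monotonicity.

### Proof of Proposition 1

**Upper bound.** Let $x=\kappa_0+\epsilon$, so that $\theta(x,x)\Delta^2>2$. Choose $L$ with $(1-z^L)\Delta^2>2$. Then choose $\delta>0$ so small that $(L+1)\delta<\epsilon$ and both inequalities survive multiplication of their left sides by $1-\delta$.

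Run Algorithm 1 with $\ell=0$, spreading $x$ queries per vertex over $U$ in a fixed way. For each $v\in U$ we have $a_{\rm in}+a_{\rm out}\ge(1-\delta)\theta(x,x)-o(1)$. Lemma 7(a) at $t=1/2$ gives $\Pr(\mathcal H_v,\ \sigma_vX_v\le0)=o(1/n)$. So w.h.p. $\mathcal A$ is empty, and by Lemma 10 the output is correct. Omitting Step 4 leaves a non-adaptive strategy with at most $(\kappa_0+2\epsilon)n+O(1)$ queries.

**Lower bound.** Fix an allocation of at most $(\kappa_0-3\epsilon)n$ queries. Add one query at each of the first $\lfloor\epsilon n\rfloor$ vertices, which can only help the learner. Put $x=\kappa_0-\epsilon$ and $W=\{v:R_v\le\lfloor x\rfloor\}$. By (A1), $|W|\ge\epsilon n/x$.

By the balance estimate, w.h.p. $W$ has linearly many vertices in each community and $|\sum_u\sigma_uz^{R_u}|\le n^{2/3}$. Fix such a $\sigma$ and apply Lemma 7 to $\Lambda_v$ for $v\in W$. The added queries and (A2) give
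$$w\epsilon/2\le a_{\rm in}+a_{\rm out}\le\theta(x,x)<2/\Delta^2 .$$
Also $a_{\rm in}-a_{\rm out}=O(n^{-1/3})$. Since $f_{\rm out}'(1/2)=-f_{\rm in}'(1/2)$, this gives $\phi'(1/2)\log n=o(1)$. Lemma 7(c) at $t=1/2$ now yields
$$\Pr(\Lambda_v\le0)\ge c\,n^{-\theta(x,x)\Delta^2/2}/\sqrt{\log n}.$$
By Lemma 8, each community w.h.p. contains $n^{\Omega(1)}$ vertices with $\Lambda_v\le0$. Lemma 11(b) applies. ∎

### Proof of Theorem 2

**Upper bound.** Take a minimizer in (1), add $\epsilon$ to both coordinates, and call the result $(x,y)$. Both constraints now hold strictly. Indeed, if $J=1$ at the minimizer, then one of the two values of $\theta$ in $J$ is below $1$, because $K>1$, and that value increases strictly.

Choose $L$ with $(1-z^L)\Delta^2>2$, and then $\delta>0$ such that
$$(L+1)\delta<\epsilon,\qquad(1-\delta)(1-z^L)\Delta^2>2,\qquad(1-\delta)\min\{J(x,y),J(y,x)\}>1.$$
Run Algorithm 1 with $\ell=\log n+\log\log n$. In Step 2, spread $x$ queries per vertex over $\{\tau=+1\}$ and $y$ over $\{\tau=-1\}$. By Lemma 10, the output is correct w.h.p. It remains to count the queries.

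Condition on $\sigma$ and the responses in Step 1. W.h.p. each set $U\cap V^\pm$ has $(1-\delta)n/2+o(n)$ vertices and $\tau$ has $O(n/\log n)$ errors. Step 2 then uses at most $(\kappa+\epsilon)n+o(n)$ queries.

Let $v\in U$ have $\tau_v=\sigma_v=+1$. Since $R_v\ge\lfloor x\rfloor$, the function $\phi$ of Lemma 7 for $\sigma_vX_v$ satisfies
$$\phi(t)\ge\frac{1-\delta}2\bigl(\theta(x,x)f_{\rm in}(t)+\theta(x,y)f_{\rm out}(t)\bigr)-o(1).$$
The main term on the right vanishes at $0$ and has slope $(1-\delta)J(x,y)>1$ there. So there are constants $t,c>0$ with $\phi(t)\ge t+c$ for large $n$. By Lemma 7(a), $v\in\mathcal A$ has conditional probability at most $n^{-c+o(1)}$. The case $\tau_v=\sigma_v=-1$ is the same with $x$ and $y$ exchanged.

Only $O(n/\log n)$ vertices have $\tau_v\ne\sigma_v$, so Markov's inequality gives $|\mathcal A|=o(n)$ w.h.p. The total number of queries is w.h.p. at most $(\kappa+2\epsilon)n+o(n)$.

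**Lower bound.** Let $k\le(\kappa-2\epsilon)n$. The triangle $\{x,y\ge0:(x+y)/2\le\kappa-\epsilon\}$ is compact and contains no feasible point of (1). By upper semicontinuity, there is $c>0$ such that $\min\{J(x,y),J(y,x)\}\le1-3c$ on the whole triangle.

For the realized query counts, put
$$x_\pm=\epsilon+\frac2n\sum_{v\in V^\pm}R_v.$$
The random point $(x_+,x_-)$ always lies in the triangle. Suppose that $J(x_+,x_-)\le1-3c$; the other case is symmetric. By (A1), at least $\epsilon n/(4\kappa)$ vertices $v\in V^+$ have $R_v\le\lfloor x_+\rfloor$. By (A2), applied to each community, every such vertex satisfies
$$\nu\sum_{e\ni v}\rho_eD_e\le J(x_+,x_-)\log n\le(1-3c)\log n.\tag{5}$$
This step is deterministic, so it does not matter how the counts were chosen.

Given $\sigma$, the variable $\Lambda_v^0$ has mean $\nu s\sum_{e\ni v}D_e$ and variance $O(\log n)$. By Lemma 12 and Chebyshev's inequality,
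$$\Pr\Bigl(\mathcal D,\ \Lambda_v>\nu\sum_{e\ni v}\rho_eD_e+c\log n\Bigr)=O(1/\log n)$$
for each $v$. By Markov's inequality, w.h.p. this event occurs for only $o(n)$ vertices. Together with (5), w.h.p. linearly many vertices have $\Lambda_v\le(1-c)\log n$. Lemma 11(a) applies, after decreasing $c$ if necessary. ∎

### Proof of Corollary 3

Since $J(x,x)=K\theta(x,x)$, the choice $x=y=\Phi(1/K)$ is feasible in (1). Hence $\kappa\le\Phi(1/K)$.

(a) For $\alpha>\beta$ we have $D_{\rm in}-D_{\rm out}=(\alpha+\beta)b-2(\alpha-\beta)\ge0$, because $\log r\ge2(r-1)/(r+1)$ for $r\ge1$. Let $(x,y)$ be feasible with $x\le y$, and put $\bar x=(x+y)/2$. Since $g(x)\ge g(y)$ and $g$ is convex,
$$D_{\rm in}g(x)+D_{\rm out}g(y)\ge K\bigl(g(x)+g(y)\bigr)\ge2Kg(\bar x).$$
Also $z^{\lfloor x\rfloor}\ge z^{\lfloor\bar x\rfloor}$. Therefore $J(\bar x,\bar x)\ge J(x,y)\ge1$, and so $\bar x\ge\Phi(1/K)$. If $s=0$ and $wK\ge1$, the formula for $\Phi$ applies with $j=0$ and gives $1/(wK)$.

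(b) Let $\theta_-$ be the limit of $\theta(x,x)$ as $x\uparrow\kappa_0$. It suffices to show that $\theta_->1/K$.

If $\kappa_0$ is not an integer, continuity gives $\theta_-=2/\Delta^2>1/K$. If $\kappa_0=j\ge1$ is an integer, then $1-\theta_-=(1-s)z^{2j-1}\le z$. Hence
$$1-\frac2{\Delta^2}\ge1-\theta(j,j)=z(1-\theta_-)\ge(1-\theta_-)^2\ge1-2\theta_- ,$$
and so $\theta_-\ge1/\Delta^2>1/K$. ∎

## Appendix C: Omitted proofs from Section 4

Before any query, every exposure equals $s$. In Lemma 7 we then have $\phi=sf+O(1/n)$ and $\phi'=sf'+O(1/n)$.

When $sK=1$, write $u_n=\sqrt{\log n\,\log\log n}$, so that $n\sqrt{\log\log n/\log n}=u_n/\nu$. In this case $(1-s)K=K-1$ and $-sf''(0)=s(\alpha+\beta)b^2/2=\varsigma^2$. Thus
$$sf(t)=t-\tfrac12\varsigma^2t^2+O(t^3),\qquad sf'(t)=1-\varsigma^2t+O(t^2).\tag{6}$$

When $1/K<s<2/\Delta^2$, the definition of $\psi_n$ gives
$$n^{1-sf(t_\star)}/\sqrt{\log n}=\psi_n^{1-t_\star}.\tag{7}$$

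### Proof of Lemma 4

Fix $\sigma$, and let $B_\pm=\{v\in V^\pm:\Lambda_v^0\le\ell\}$. These sets are determined by $G_{\rm sub}$. By Lemma 8, each has at least $m/4$ elements w.h.p. At most $k=o(m)$ of their vertices are ever queried.

By Lemma 12 and Chebyshev's inequality, given $G_{\rm sub}$, the expected fraction of $B_\pm$ with $R_v=0$ and $Z_v>h$ is at most $Ck\nu/h^2=o(1)$. So w.h.p. each of $B_+$ and $B_-$ contains at least $m/8$ vertices with $R_v=0$ and $Z_v\le h$.

Let $k_\pm$ be the number of queries made in $V^\pm$. If $R_v=0$, then $\rho_{uv}-s=(1-s)(1-z^{R_u})\le(1-s)wR_u$. By Lemma 12, on $\mathcal D$ the vertices just found in $B_\pm$ satisfy
$$\Lambda_v\le\ell+\Gamma_\pm+h+1,\qquad \Gamma_\pm:=(1-s)w\nu\,(D_{\rm in}k_\pm+D_{\rm out}k_\mp).$$
However the queries are divided, $\Gamma_++\Gamma_-\le2(1-s)wK\,k\nu$. Therefore, w.h.p.,
$$\Sigma_+\Sigma_-\ge(m/8)^2\exp\bigl(-2\ell-2(1-s)wK\,k\nu-2h-2\bigr)=e^{2h-2}/64 .$$
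This tends to infinity, so Lemma 11(b) applies. ∎

### Proof of Lemma 5

Fix $L$ with $(1-z^L)\Delta^2>2$.

(a) Choose $c'\in(c_\star,c)$ and put $x=w(K-1)c'>\varsigma$. In Step 2, query each of the first $k_0=\lceil c'u_n/\nu\rceil$ vertices once. Take $\ell=\log n+\log\log n$. By Lemma 10, the output is correct w.h.p.

By the balance estimate, w.h.p. each community contains $k_0/2+O(n^{2/3})$ of these $k_0$ vertices. Fix such a $\sigma$. Every pair has exposure at least $s$, and every pair with a queried endpoint has exposure at least $s+(1-s)w$. Hence, for every $v$,
$$\phi(t)\log n\ge sf(t)\log n+(1-s)wc'u_nf(t)-o(1).$$
Take $t=xu_n/(\varsigma^2\log n)$, for which $t^3\log n$ and $t\log\log n$ tend to zero. By (6) and $f(t)=(1+o(1))Kt$,
$$t\ell-\phi(t)\log n\le\tfrac12\varsigma^2t^2\log n-(1-o(1))\,xu_nt+o(1)=-\Bigl(\frac{x^2}{2\varsigma^2}-o(1)\Bigr)\log\log n.$$
Lemma 7(a) now gives
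$$\sum_v\Pr(\mathcal H_v,\ \sigma_vX_v\le\ell)\le n(\log n)^{-x^2/(2\varsigma^2)+o(1)}=o(k_0),$$
because $x>\varsigma$. So w.h.p. the algorithm uses $k_0+L|\mathcal A|=(1+o(1))k_0\le cu_n/\nu$ queries.

(b) Make no bulk queries and take $\ell=\log k$. Lemma 7(b) at $t=t_\star$, together with (7), gives
$$\sum_v\Pr(\mathcal H_v,\ \sigma_vX_v\le\ell)\le C\psi_n^{1-t_\star}k^{t_\star}=o(k).$$
So $L|\mathcal A|\le k$ w.h.p. Since $f(1-t)=f(t)$, Lemma 7(b) at $t=1-t_\star$ gives
$$\sum_v\Pr(\mathcal H_v,\ \sigma_vX_v\le-\ell)\le C(\psi_n/k)^{1-t_\star}=o(1).$$
By Lemma 10, the output is correct w.h.p. ∎

### Proof of Theorem 6

Case 1 is Theorem 2. Lemma 5 gives the upper bounds in cases 2 and 3. The final assertion follows from these results, Proposition 1 and Corollary 3(b). Three claims remain.

**Lower bound in case 2.** Let $k=\lfloor cu_n/\nu\rfloor$ with $0<c<c_\star$, and choose $x$ with $w(K-1)c<x<\varsigma$. Put
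$$\ell=\log n-xu_n,\qquad t=\frac{xu_n}{\varsigma^2\log n}.$$
By (6),
$$sf'(t)\log n=\ell+O(\log\log n),\qquad t\ell-sf(t)\log n=-\frac{x^2}{2\varsigma^2}\log\log n+o(1).$$
Moreover, $1+t\sqrt{\log n}=O(\sqrt{\log\log n})$. Parts (b) and (c) of Lemma 7 therefore give
$$m=n\Pr(\Lambda_v^0\le\ell)=n(\log n)^{-x^2/(2\varsigma^2)+o(1)}.$$
Since $x<\varsigma$, we have $k=o(m)$. In Lemma 4,
$$2h=\bigl(x-w(K-1)c-o(1)\bigr)u_n,\qquad\text{while}\qquad\sqrt{k\nu}=O(\sqrt{u_n}).$$
All hypotheses of that lemma hold, so $k$ is insufficient.

**Lower bound in case 3.** Let $k=o(\psi_n)$. A larger budget only helps the learner, so we may assume $k\ge\psi_n/\log n$. Put $\ell=\log k$. Then $\ell=sf'(t_\star)\log n+O(\log\log n)$. Parts (b) and (c) of Lemma 7, together with (7), give
$$m=\Theta\bigl(\psi_n^{1-t_\star}k^{t_\star}\bigr).$$
Hence $m/k=\Theta((\psi_n/k)^{1-t_\star})\to\infty$. Since $k\nu\to0$, we get $2h=\log(m/k)-o(1)\to\infty$. Lemma 4 shows that $k$ is insufficient.

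**Case 4.** Take $\delta=0$, make no queries, and label each vertex by the sign of $X_v$. Lemma 7(b) at $t=1/2$ gives
$$\Pr(\mathcal H_v,\ \sigma_vX_v\le0)\le Cn^{-s\Delta^2/2}/\sqrt{\log n}=o(1/n).$$
A union bound over the vertices completes the proof. ∎
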